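# Spectral Echoes and the Limits of Generalized Dyson Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bousseyroux and Bouchaud describe the eigenvalues of a sum of free $N\times N$ matrices as particles obeying an approximately closed equation of motion. We bound the accuracy of every such equation along the line $A+tB$, when it is run from the true spectrum at a time $t>0$ to a later time $s$. Here $B$ is a nonzero multiple of a GOE matrix plus order $N$ independent Gaussian rank-one terms with bounded IID weights, and errors are worst-case over $\|A\|\le1$. If the limiting density of $B$ is positive exactly on an interval, the later spectrum can be predicted with mean error $N^{-c}$. If its support has a gap, then for an open set of pairs $(t,s)$ the optimal mean error has exact order $1/\log^2N$, and the largest individual error does not tend to zero. These lower bounds allow arbitrary many-body forces and arbitrary noise. They are caused by outliers that disappear into a band and re-emerge in the gap.

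---

When a symmetric matrix performs a Brownian motion, its eigenvalues form a Markov process [1]. Their future can be described without any knowledge of the eigenvectors or of the initial matrix. Bousseyroux and Bouchaud [2] proposed an extension of this picture to $A+B(t)$, where $B(t)$ is rotationally invariant with free cumulants $\kappa_n(t)$. Their equation of motion is

$$
d\lambda_i=\sum_{n\ge1}\frac{\dot\kappa_n(t)}{N^{n-1}}\sum_{\substack{e_1,\dots,e_{n-1}\ne i\\ \text{distinct}}}\frac{dt}{\prod_j(\lambda_i-\lambda_{e_j})}+o(1).\tag{1}
$$

They obtain it from a generalized Burgers equation for the limiting spectrum, and compare it with perturbation theory along the line $M(t)=A+tB$.

Our purpose is to find how far the error in such a description can be reduced by changing the forces or adding noise. Along the line $M(t)$, the answer depends on whether the spectrum of $B$ has a gap.

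We take the infinitely divisible matrices of [2], with a fixed number of Gaussian vectors in place of a Poisson number of unit vectors:

$$
B=\sigma W+\sum_{j=1}^{m}\eta_j\,x_jx_j^\top,\qquad m=\lfloor\alpha N\rfloor .\tag{2}
$$

Here $\sigma\ge0$, $\alpha>0$, $W$ is a GOE matrix with off-diagonal variance $1/N$, and $x_j\sim\mathcal N(0,\mathbf 1/N)$. The weights $\eta_j$ have an arbitrary compactly supported law $\psi$ with no atom at $0$. All these variables are independent. The limiting spectral law $\nu_t$ of $tB$ has R-transform $R_t(g)=tR(tg)$, where

$$
R(g)=\sigma^2g+\int\frac{\eta\,d\Pi(\eta)}{1-\eta g},\qquad \Pi=\alpha\psi .\tag{3}
$$

Let $\lambda(t)$ be the ordered spectrum of $M(t)$, and fix $0<t<s$. A *prediction rule* is a measurable, possibly randomized, map from $\lambda(t)$ to a vector $\hat\lambda\in\mathbb R^N$. It may depend on $N,t,s$ and the law of $B$, but not on $A$. Any closed evolution equation for the eigenvalues, run from $t$ to $s$, defines such a rule. This includes Eq. (1), with any convention at collisions. The best achievable errors are

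$$
\mathcal E_1=\inf_{\text{rules}}\ \sup_{\|A\|\le1}\mathbb E\,\frac1N\sum_i|\hat\lambda_i-\lambda_i(s)|,\qquad
\mathcal E_\infty=\inf_{\text{rules}}\ \sup_{\|A\|\le1}\mathbb E\max_i|\hat\lambda_i-\lambda_i(s)|,
$$

where $A$ ranges over deterministic real symmetric matrices.

Let $[\eta_-,\eta_+]$ be the convex hull of $\operatorname{supp}\psi\cup\{0\}$. For $y\in\mathbb C$, put

$$
\Gamma(y)=\int\frac{d\tau(\eta)}{|y-\eta|^2}\in(0,\infty],\qquad d\tau=\sigma^2\,d\delta_0+\alpha\eta^2\,d\psi .
$$

Let $\mathcal V$ be the open set of real $y\notin\operatorname{supp}\psi\cup\{0\}$ with $\Gamma(y)<1$. A rank-one perturbation, or "spike", of strength $y\in\mathcal V$ creates an outlier in the spectrum of $B$ [3,4]. We distinguish two situations:

- **(NG)** $\Gamma>1$ on $(\eta_-,\eta_+)\cup\{0\}$.
- **(G)** $\mathcal V$ meets $(\eta_-,\eta_+)$.

For $\sigma>0$, (NG) says that the set where $\nu_1$ has positive density is an interval, and (G) says that its support is disconnected (see SI-2). For $\psi=\delta_1$, the two conditions read $\sigma^{2/3}+\alpha^{1/3}>1$ and $\sigma^{2/3}+\alpha^{1/3}<1$.

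Call $(t,s)$ an *echo pair* if some $\eta_*\in\operatorname{supp}\psi$ satisfies

$$
t|\eta_*|<1,\qquad t\eta_*/s\in\mathcal V.\tag{4}
$$

Echo pairs form an open set. Taking $\eta_*=\eta_\pm$ shows that this set is nonempty under (G), and the converse is immediate.

**Theorem.** *Fix $\sigma,\alpha,\psi$ as above and $0<t<s$. There are $c,C>0$ such that the following hold for all large $N$.*

*(a) Always $\mathcal E_1\le C/\log N$. If $\sigma>0$, then $\mathcal E_1\le C/\log^2N$.*

*(b) Under (NG), $\mathcal E_1\le CN^{-c}$.*

*(c) If $(t,s)$ is an echo pair, then*

$$
\mathcal E_1\ge \frac{c}{\log^2N},\qquad \mathcal E_\infty\ge c .
$$

*Both bounds in (c) remain true for rules that observe the entire matrix $M(t)$.*

Thus, for $\sigma>0$ and an echo pair, $\mathcal E_1$ has exact order $1/\log^2N$. Moreover, no closed dynamics follows every eigenvalue from $t$ to $s$ with error $o(1)$, uniformly in $A$. The simplest example of (c) is a rank-deficient Wishart matrix: $\sigma=0$, $\psi=\delta_1$, $\alpha<1$, with $t<1$ and $t/s<1-\sqrt\alpha$.

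The mechanism is as follows. Give $A$ a spike of strength close to $t\eta_*$. At time $t$ it looks like one of the rank-one terms of $tB$, and its strength cannot be read from $M(t)$. By time $s$ those terms have grown while the spike has not. It now sits in a gap, at a position that reveals its strength.

The rate comes from doing this with many spikes. At time $t$, only about $L\asymp\log N$ moments of their distribution can be detected. Place order $N/L$ spikes on order $L$ sites. At time $s$, each site produces a cluster of width of order $1/L$, so the clusters can just be resolved. Interlaced sites with the same first moments then move a fraction $1/L$ of the spectrum by a distance $1/L$.

The upper bounds are attained by fitting a free convolution $\mu\boxplus\nu_t$, that is, an exact solution of the Burgers equation of [2], to the observed spectrum. In general, $L$ moments determine a measure only to accuracy $1/L$. The second power of $L$ comes from a bound on the total variation of the density of every semicircular convolution of a compactly supported law (SI-2).

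The closest earlier work concerns the backward problem of recovering an unperturbed spectrum. Subordination estimators for it are developed in [5,6]. Kong and Valiant [7] estimate covariance spectra from moments, and use Chebyshev nodes to show that the accuracy $1/L$ is optimal. Hardness of the backward problem does not imply (c), because information hidden at time $t$ may stay hidden at time $s$. The undetectability of a weak spike in white noise is due to Onatski, Moreira and Hallin [8], and we use the second moment method as in [9]. A related erasure of spectral information beyond degree $\log N$ by Gaussian noise appears in [10]. Lower bounds from priors with matching moments go back to [11]. The additional step in SI-4 hides a growing number of spikes among weights with an arbitrary law $\psi$.

To conclude, a gap in the spectrum of $B$ imposes a logarithmic limit on closed eigenvalue dynamics along $A+tB$, and for $\sigma>0$ this limit is attained. The obstruction concerns restarting at a positive time. It does not apply at $t=0$, nor to paths with independent rotationally invariant increments, along which the spectrum is Markov. We do not claim that the particle system (1) itself attains the upper bounds. We leave open the borderline between (NG) and (G), the sharp rate for $\sigma=0$, and the behaviour of $\mathcal E_\infty$ under (NG).

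## Supplementary Information

We write $\mu_M$ for the empirical spectral law of $M$, $g_\mu(z)=\int(z-x)^{-1}d\mu(x)$, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. The 1-Wasserstein distance is $d$. For two vectors, $d$ between their empirical laws is at most the normalized $\ell^1$ distance, with equality if both are ordered. Constants $c,C>0$ may change from line to line and do not depend on $N$ or $A$.

### SI-1: Subordination and finite-size errors

Let $\nu$ have an R-transform of the form (3), with $\Pi$ any finite, compactly supported positive measure. For compactly supported $\mu$ and $z\in\mathbb C^+$, the number $g_{\mu\boxplus\nu}(z)$ is the unique solution $g\in\mathbb C^-$ of the subordination equation

$$
g=g_\mu(z-R(g)).\tag{5}
$$

Indeed, $\operatorname{Im}R\le0$ on $\mathbb C^-$, so (5) extends analytically from large $z$. The map $w\mapsto z-R(g_\mu(w))$ is a self-map of $\mathbb C^+$ other than the identity, so it has at most one fixed point.

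Let $D_v(x)=|g_\mu(x+iv)-g_{\mu'}(x+iv)|$ for $0<v\le1$. We use the inequalities

$$
\sup_x D_v\le \frac{d(\mu,\mu')}{v^2},\qquad \int_{\mathbb R}D_v\le\frac{\pi\, d(\mu,\mu')}{v},\tag{6}
$$

$$
d(\mu,\mu')\le C_r\sqrt v+C_r\int_{-2r}^{2r}D_v+2\int_{|x|>r}|x|\,d(\mu+\mu').\tag{7}
$$

For (6), integrate by parts and recall that $d$ is the $L^1$ distance between distribution functions. For (7), take a 1-Lipschitz test function vanishing at $0$ and cut it off linearly on $r\le|x|\le2r$. Convolution with the Poisson kernel of width $v$ then changes it by at most $C_r\sqrt v$.

Write $X\prec Y$ for $X\le Cv^{-C}Y$. The next two lemmas adapt standard arguments [12,13].

**Lemma 1.** *Suppose $\operatorname{Im}z\ge v$, $g\in\mathbb C^-$, and $|z|,\ |g|,\ 1/|\operatorname{Im}g|\prec1$. Put $w=z-R(g)$. For every law $\mu$ on $[-1,1]$, the numbers $e_1=|g-g_\mu(w)|$ and $e_2=|g-g_{\mu\boxplus\nu}(z)|$ satisfy $e_1\prec e_2\prec e_1$.*

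*Proof.* Since $|\eta/(1-\eta g)|\le1/|\operatorname{Im}g|$, we have $|w|\prec1$. Also $\operatorname{Im}w\ge v$. Hence $g_1=g_\mu(w)$ and $g_2=g_{\mu\boxplus\nu}(z)$ satisfy $1/|\operatorname{Im}g_i|\prec1$, and (3) gives $|R(g)-R(g_i)|\prec e_i$.

By (5), $g_2=g_\mu(z-R(g_2))$. Thus $|g_1-g_2|\le|R(g)-R(g_2)|/v^2\prec e_2$, and $e_1\prec e_2$.

Next put $z'=w+R(g_1)$, so that $|z-z'|\prec e_1$. If $|z-z'|\le v/2$, then (5) gives $g_1=g_{\mu\boxplus\nu}(z')$. Otherwise use $|g_1-g_2|\le2/v$. In both cases $|g_1-g_2|\le4|z-z'|/v^2$, so $e_2\prec e_1$. ∎

**Lemma 2.** *Let $M=A+\sigma W+\sum_{j\le n}\eta_jx_jx_j^\top$, with $A$ deterministic, $\|A\|\le1$, and all random variables independent. The $\eta_j$ may have different laws. Suppose $\sigma,|\eta_j|,n/N\le C_0$. Let $\Pi$ be supported in $[-C_0,C_0]$ and within $C_0N^{-1/4}$ of $N^{-1}\sum_j\operatorname{Law}(\eta_j)$ in total variation. Then, with $\nu$ defined by (3),*

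$$
\mathbb E\,d(\mu_M,\mu_A\boxplus\nu)\le CN^{-c},
$$

*where $c,C$ depend only on $C_0$.*

*Proof.* Choose a constant $r$ beyond which $\|M\|$ has exponentially small tails, and which bounds the support of $\mu_A\boxplus\nu$. For $z=x+iv$ with $|x|\le2r$, put

$$
G=(z-M)^{-1},\quad g=\mathbb E\operatorname{tr}G,\quad w=z-R(g),\quad D=(w-A)^{-1}.
$$

The hypotheses of Lemma 1 hold, and the resolvent identity gives

$$
g-g_{\mu_A}(w)=\mathbb E\operatorname{tr}[(M-A)GD]-R(g)\,\mathbb E\operatorname{tr}GD.\tag{8}
$$

Let $G_j$ be the resolvent with the $j$th rank-one term removed. This removal changes $\operatorname{tr}G$ and $\operatorname{tr}GD$ by $\prec1/N$. The Efron–Stein and Gaussian Poincaré inequalities give $\operatorname{Var}(\operatorname{tr}G)\prec1/N$. Consequently $\mathbb E|x_j^\top G_jx_j-g|^2\prec1/N$.

Gaussian integration by parts gives

$$
\mathbb E\operatorname{tr}[\sigma WGD]=\sigma^2\,\mathbb E[\operatorname{tr}G\,\operatorname{tr}GD]+\sigma^2N^{-1}\,\mathbb E\operatorname{tr}G^2D .
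$$

The Sherman–Morrison formula gives

$$
(1-\eta_jg)\,x_j^\top GDx_j=x_j^\top G_jDx_j+\eta_j(x_j^\top G_jx_j-g)\,x_j^\top GDx_j .
$$

Since $|x_j^\top GDx_j|\le|x_j|^2/v^2$, it follows that

$$
\Big|\mathbb E[\eta_jx_j^\top GDx_j]-\mathbb E\Big[\frac{\eta_j}{1-\eta_jg}\Big]\,\mathbb E\operatorname{tr}GD\Big|\prec N^{-1/2}.
$$

Hence (8) has modulus $\prec N^{-1/4}$. Lemma 1 yields $\mathbb E|\operatorname{tr}G-g_{\mu_A\boxplus\nu}(z)|\prec N^{-1/4}$. Apply (7) with $v$ a small negative power of $N$. ∎

### SI-2: The limiting densities

**Lemma 3.** *Let $\mu$ be supported in an interval of length $\ell$. The density of its free convolution with the semicircle law of variance $\sigma^2>0$ has total variation at most $(\ell+2\sigma)/(\pi\sigma^2)$.*

Equality holds for a point mass. The proof uses hyperbolic convexity of the subordination domain; see [14,15] for that property and for boundary length bounds in geometric function theory.

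*Proof.* Define

$$
h(u)=\inf\Big\{h\ge0:\int\frac{d\mu(x)}{(u-x)^2+h^2}\le\sigma^{-2}\Big\}.
$$

By Biane [16], $h$ is continuous and is analytic where positive, and the density equals $h/(\pi\sigma^2)$ after an increasing homeomorphic change of variable. The set $\{h>0\}$ has measure at most $\ell+2\sigma$.

The epigraph of $u^2+h(u)^2$ is

$$
\Big\{(u,q):\ q\ge u^2,\ \int\frac{d\mu(x)}{q-2ux+x^2}\le\sigma^{-2}\Big\},
$$

which is convex. Therefore $hh''\ge-(1+h'^2)$ wherever $h>0$.

The $C^1$ function $\Theta(a)=a+\operatorname{sgn}(a)(1-\sqrt{1+a^2})$ satisfies

$$
|\Theta|\le1,\qquad \Theta'>0,\qquad a\Theta(a)-(1+a^2)\Theta'(a)=|a|-1 .
$$

Hence $(h\,\Theta(h'))'\ge|h'|-1$. The product $h\,\Theta(h')$ tends to zero at both ends of each component of $\{h>0\}$. So the variation of $h$ on a component is at most the length of that component. Sum over the components. ∎

We now justify the interpretation of (NG) and (G) for $\sigma>0$. Equation (3) can be written as

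$$
R_t(1/y)=t\alpha\,\mathbb E\eta+t\int\frac{d\tau(\eta)}{y/t-\eta},\qquad\text{so}\qquad \operatorname{Im}R_t(1/y)=-\Gamma(y/t)\operatorname{Im}y.\tag{9}
$$

The density formula for freely infinitely divisible laws [16,17] shows that a homeomorphism of $\mathbb R$ maps $\{y\in\mathbb R:\Gamma(y)>1\}$ onto the set where $\nu_1$ has positive density. The former set contains $0$. Its closure contains $\operatorname{supp}\tau$, since $\Gamma=\infty$ holds $\tau$-almost everywhere. Moreover, $\Gamma$ is strictly convex off $\operatorname{supp}\tau$, and monotone on $(-\infty,\eta_-]$ and on $[\eta_+,\infty)$. So the set is an interval exactly under (NG), and its closure is disconnected exactly under (G).

### SI-3: Proof of the upper bounds

**Lemma 4.** *Let $\mu,\mu'$ be laws on $[-1,1]$ with $d(\mu\boxplus\nu_t,\mu'\boxplus\nu_t)\le\varepsilon\le1/2$. Then $d(\mu\boxplus\nu_s,\mu'\boxplus\nu_s)$ is at most $C/|\log\varepsilon|$. It is at most $C/\log^2\varepsilon$ if $\sigma>0$, and at most $C\varepsilon^c$ under (NG).*

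*Proof.* All the measures lie in a fixed interval $[-r,r]$. At time $t$, their $n$th moments differ by at most $nr^{n-1}\varepsilon$. The free moment–cumulant formula and its inverse have at most $4^n$ terms, with coefficients of modulus at most $4^n$ [18]. So the $n$th free cumulants differ by at most $C^n\varepsilon$.

By additivity, the cumulant differences do not depend on time. The $n$th moments at times $0$ and $s$ therefore also differ by at most $C^n\varepsilon$. At both times,

$$
\text{the Fourier transforms differ by at most }\varepsilon\,(e^{C|\xi|}-1).\tag{10}
$$

*The logarithmic bounds.* Let $f$ be the difference of the distribution functions at time $s$. Take an even Schwartz function $\chi$ of integral one, with Fourier transform supported in $[-1,1]$, and put $\chi_L(x)=L\chi(Lx)$. By (10), $\|f*\chi_L\|_\infty\le C\varepsilon e^{CL}$.

Since $f$ has variation at most $2$, we have $\|f-f*\chi_L\|_1\le C/L$. If $\sigma>0$, Lemma 3 bounds the variation of $f'$, so

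$$
\|f(\cdot+a)+f(\cdot-a)-2f\|_1\le Ca^2 .
$$

As $\chi$ is even, this gives $\|f-f*\chi_L\|_1\le C/L^2$. Integrate $|f|$ over $[-r,r]$ and take $L$ to be a small multiple of $|\log\varepsilon|$.

*The bound under (NG).* Put $q=s/t$ and

$$
\mathcal B=\{y\in\mathbb C^+:\ \Gamma(y)\le1,\ \Gamma(qy)>\Gamma(y)\}.
$$

This set is bounded, because $|qy-\eta|\ge|y-\eta|$ whenever $|y|\ge|\eta|$.

Suppose that $y_n\in\mathcal B$ tends to a real $y$. Fatou's lemma gives $\Gamma(y)\le\liminf\Gamma(y_n)\le1$. By (NG), $y\ne0$ and $y\notin(\eta_-,\eta_+)$. Then $qy\notin[\eta_-,\eta_+]$ and $\Gamma(qy_n)\to\Gamma(qy)<\Gamma(y)$, a contradiction. Hence $\Gamma(y)\operatorname{Im}y\ge c$ on $\mathcal B$.

Let $z=x+iv$ with $|x|\le2r$. Put $g=g_{\mu\boxplus\nu_s}(z)$, $w=z-R_s(g)$ and $y=1/(sg)$. Then $g=g_\mu(w)$, and (9) gives

$$
\operatorname{Im}w=v+\Gamma(y)\operatorname{Im}(1/g).
$$

Since $\operatorname{Im}(1/g_\mu(w))\ge\operatorname{Im}w$, we have $\Gamma(y)<1$. There are two cases.

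If $y\in\mathcal B$, then $\operatorname{Im}w\ge c$. Use the formula $g_\mu(w)=-i\int_0^\infty e^{i\xi w}\int e^{-i\xi x}d\mu(x)\,d\xi$ and (10) at time $0$ to get

$$
|g-g_{\mu'}(w)|\le\int_0^\infty e^{-c\xi}\min(2,\varepsilon e^{C\xi})\,d\xi\le C\varepsilon^{c}.
$$

If $y\notin\mathcal B$, then $\Gamma(qy)\le\Gamma(y)$, so $z_1=w+R_t(g)$ satisfies $\operatorname{Im}z_1\ge v$. By (5), $g=g_{\mu\boxplus\nu_t}(z_1)$. By (6), this is within $\varepsilon/v^2$ of $g_{\mu'\boxplus\nu_t}(z_1)$. Lemma 1 at time $t$ gives $|g-g_{\mu'}(w)|\prec\varepsilon$.

In both cases, Lemma 1 at time $s$ gives $|g-g_{\mu'\boxplus\nu_s}(z)|\prec\varepsilon^c$. Apply (7) with $v$ a small power of $\varepsilon$. ∎

*Proof of (a) and (b).* Fix a dense sequence of laws on $[-1,1]$. Let $\hat\mu$ be its first member that minimizes $d(\hat\mu\boxplus\nu_t,\mu_{M(t)})$ to within $1/N$. By continuity of free convolution,

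$$
d(\hat\mu\boxplus\nu_t,\mu_A\boxplus\nu_t)\le2\,d(\mu_{M(t)},\mu_A\boxplus\nu_t)+1/N .
$$

By Lemma 2 and Markov's inequality, this is at most $N^{-c}$ outside an event of probability $CN^{-c}$.

Let $\hat\lambda_i$ be the $(i-\frac12)/N$ quantile of $\hat\mu\boxplus\nu_s$. The mean absolute error is at most

$$
C/N+d(\hat\mu\boxplus\nu_s,\mu_A\boxplus\nu_s)+d(\mu_A\boxplus\nu_s,\mu_{M(s)}).
$$

The middle term is bounded, and Lemma 4 controls it outside the exceptional event. Lemma 2 controls the last term. ∎

### SI-4: Hiding spikes at time $t$

Fix an echo pair. Changing all signs if necessary, assume $\eta_*>0$. Condition (4) is open, and $\psi([\eta-\delta,\eta+\delta])/\delta$ has a limit in $(0,\infty]$ as $\delta\to0$ for $\psi$-almost every $\eta$. We may therefore take $\eta_*$ to be such a point. Put

$$
I=[\eta_*(1-\delta),\eta_*(1+\delta)],\qquad p=\psi(I),\qquad b(\zeta)=t\eta_*(1+\delta\zeta).
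$$

Fix $0<\delta\le1/32$ so small that

$$
b(1)<1,\qquad b([-1,1])/s\subset\mathcal V,\qquad 2^{11}\delta^2\le\alpha p/10.\tag{11}
$$

**Lemma 5.** *There are deterministic $\gamma_1,\dots,\gamma_{J-1}\in[-1,1]$, with $J\le CN^{3/4}$, such that the following holds. Let $\pi_\pm$ be laws on $[-1,1]$ with equal moments of all orders less than $L$. Using new independent $\mathcal N(0,\mathbf 1/N)$ vectors and IID variables $\zeta_i\sim\pi_\pm$, define*

$$
A_\pm=\sum_{l<J}b(\gamma_l)\,x'_lx_l'^\top+\sum_{i\le k}b(\zeta_i)\,x''_ix_i''^\top .\tag{12}
$$

*Then the laws of $A_++tB$ and $A_-+tB$ are at total variation distance at most*

$$
1/10+3k\,2^{-L}+C/N .
$$

*If $\psi|_I$ is a single atom, one can take $J=1$.*

*Proof.* **Step 1: making the weights discrete.** If $\psi|_I$ is a single atom, put $\psi_N=\psi$. Otherwise, cut $I$ into $\lceil N^{3/4}\rceil$ equal cells. By Carathéodory's theorem, we can replace $\psi$ on each cell by at most eight atoms in its closure, preserving the moments of orders $0,\dots,7$. Leave $\psi$ unchanged off $I$, and call the result $\psi_N$.

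Let $f_\eta$ be the density of $\mathcal N(0,\eta\mathbf 1/N)$. For complex $\eta$ near $I$, we have $\|f_\eta\|_1=(\cos\arg\eta)^{-N/2}$. This is bounded within distance $N^{-1/2}$ of $I$, so Cauchy's estimate gives $\|\partial_\eta^8f_\eta\|_1\le CN^4$ on $I$. Taylor expansion on each cell yields

$$
\Big\|\int_If_\eta\,d(\psi-\psi_N)(\eta)\Big\|_1\le CN^4(N^{-3/4})^8=CN^{-2}.
$$

Replacing $\psi$ by $\psi_N$ in all $m$ terms of $B$ thus costs $C/N$ in total variation. We make this replacement.

Write the atoms in $I$ as $\eta_*(1+\delta\xi_j)$, with masses $pp_j>0$, for $1\le j\le J$. Let the $\gamma_l$ be the $J-1$ zeros of $\sum_jp_j/(z-\xi_j)$. They interlace the $\xi_j$.

Let $n_j$ count the weights of $B$ equal to the $j$th atom, and put

$$
\Xi=\sum_j\frac{p_j^2}{n_j+1}.
$$

Since $n_j$ is binomial, $\mathbb E(n_j+1)^{-1}\le((m+1)pp_j)^{-1}$. Hence $\mathbb E\,\Xi\le1/(\alpha pN)$. By (11) and Markov's inequality, with probability at least $9/10$,

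$$
N\delta^2\,\Xi\le2^{-11}.\tag{13}
$$

Condition on weights satisfying (13). It suffices to show that changing the law of one $\zeta_i$ from $\pi_+$ to $\pi_-$ costs at most $3\cdot2^{-L}$.

**Step 2: a rank-two representation.** Collect the terms of $tB$ with $\eta_j\in I$, the $J-1$ auxiliary terms of (12), and one term of weight $b(\zeta)$. Their sum is independent of the remaining terms. It equals $t\eta_*YY^\top$, where $Y$ has $N$ independent rows of law $\mathcal N(0,\Sigma/N)$. The eigenvalues of $(\Sigma-\mathbf 1)/\delta$ are the $\xi_j$ with multiplicities $n_j$, the $\gamma_l$, and $\zeta$. Conjugating $\Sigma$ by an orthogonal matrix does not change the law of $YY^\top$.

Let $\Delta$ be diagonal, with $\xi_j$ repeated $n_j+1$ times. Let $u$ have entries $\sqrt{p_j/(n_j+1)}$ on the corresponding block. Then $|u|=1$ and $\sum_iu_i^4=\Xi$. The compression of $\Delta$ to $u^\perp$ has characteristic polynomial

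$$
\det(z-\Delta)\;u^\top(z-\Delta)^{-1}u=\prod_j(z-\xi_j)^{n_j}\prod_l(z-\gamma_l).
$$

With $P=\mathbf 1-uu^\top$, we may therefore take $\Sigma=\mathbf 1+\delta(P\Delta P+\zeta uu^\top)$.

Put $S=\mathbf 1+\delta\Delta$, and let $V=S^{-1/2}(u,\ \Delta u)$, a matrix with two columns. Then

$$
S^{-1/2}\Sigma S^{-1/2}=\mathbf 1+\delta VH_\zeta V^\top,\qquad H_\zeta=\begin{pmatrix}\zeta+u^\top\Delta u&-1\\-1&0\end{pmatrix}.
$$

We have $V_{ia}^2\le2u_i^2$ and $\|V\|^2\le4$. Also $\|H_\zeta\|\le4$ for complex $|\zeta|\le2$.

Finally, conjugate $\Sigma$ by a diagonal matrix $O$ of independent uniform signs, which commutes with $S$. Let $\mathcal L_\zeta$ be the density of $Y$, averaged over $O$, relative to the law with independent $\mathcal N(0,S/N)$ rows.

**Step 3: the second moment.** Let $\phi_\Sigma$ denote the centered Gaussian density with covariance $\Sigma$. For symmetric $E,E'$ of norm less than one, Gaussian integration gives

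$$
\int\frac{\phi_{\mathbf 1+E}\,\phi_{\mathbf 1+E'}}{\phi_{\mathbf 1}}=\det(\mathbf 1-EE')^{-1/2}.
$$

Our perturbations have norm at most $16\delta\le1/2$. With the inner product taken under the reference law, we obtain

$$
\Psi(\zeta,\zeta'):=\langle\mathcal L_\zeta,\mathcal L_{\zeta'}\rangle=\mathbb E_O\det(\mathbf 1_2-\delta^2H_\zeta QH_{\zeta'}Q)^{-N/2},\qquad Q=V^\top OV .
$$

For $|\zeta|,|\zeta'|\le2$, the subtracted matrix has norm at most $16\delta^2\|Q\|^2\le1/4$. So $\Psi$ extends analytically to this bidisc, and

$$
|\Psi|\le\mathbb E\exp\Big(32N\delta^2\sum_{a,a'=1}^2Q_{aa'}^2\Big)\le\max_{a,a'}\mathbb E\exp(128N\delta^2Q_{aa'}^2).
$$

Each $Q_{aa'}$ is a Rademacher sum of variance at most $4\Xi$. For such a sum, $\mathbb Ee^{\theta Q_{aa'}^2}\le(1-8\theta\Xi)^{-1/2}$ when $0\le8\theta\Xi<1$. By (13), $|\Psi|\le\sqrt2$.

The coefficient of $\zeta^j\zeta'^l$ in $\Psi$ therefore has modulus at most $\sqrt2\,2^{-j-l}$. Matching moments removes all terms with $j<L$ or $l<L$, so

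$$
\Big\|\int\mathcal L_\zeta\,d(\pi_+-\pi_-)(\zeta)\Big\|_2^2\le\sqrt2\Big(2\sum_{j\ge L}2^{-j}\Big)^2=16\sqrt2\cdot4^{-L}.
$$

The corresponding total variation distance is at most $3\cdot2^{-L}$. Changing the $k$ variables $\zeta_i$ one at a time completes the proof. ∎

### SI-5: Proof of the lower bounds

From now on $B$ again has its original law (2). We use Le Cam's two-point argument in the following form.

Suppose $A_\pm$ are independent of $B$, and the laws of $A_\pm+tB$ are within $1/4$ in total variation. Suppose that, with probability $1-o(1)$, $\|A_\pm\|\le1$ and the spectrum of $A_\pm+sB$ lies in a deterministic set $\mathcal S_\pm\subset\mathbb R^N$. If these two sets are $2\varrho$ apart in some norm, then for large $N$ every rule based on $M(t)$ has worst-case expected error at least $\varrho/4$ in that norm.

Indeed, the events $\{\operatorname{dist}(\hat\lambda,\mathcal S_\pm)<\varrho\}$ are disjoint. Under one of the two hypotheses, the corresponding event fails with probability at least $3/8$. With probability at least $1/4$, we then have both $\|A_\pm\|\le1$ and an error of at least $\varrho$. Conditioning on $A_\pm$ gives the claim.

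Below, $A_\pm$ always consists of $o(N)$ Gaussian rank-one terms with weights in $(0,b(1)]$. Since $b(1)<1$, the norm condition holds.

Define the outlier position at time $s$ by

$$
K(\zeta)=b(\zeta)+R_s(1/b(\zeta)).
$$

By (9) and (11), $K$ is analytic near $[-1,1]$. On that interval it is real, and

$$
K'(\zeta)=t\eta_*\delta\,\big[1-\Gamma(b(\zeta)/s)\big]>0 .
$$

**The mean error.** Let $T_L$ be the Chebyshev polynomial, and let $\pi_\pm$ be uniform on the zeros of $T_L\mp1$, counted with multiplicity. These zeros lie in $[-1,1]$. The two polynomials differ only in their constant terms, so the moments of orders less than $L$ agree. For $\beta>0$, let $\nu_\pm$ have R-transform

$$
R_s(g)+\frac\beta L\int\frac{b(\zeta)}{1-b(\zeta)g}\,d\pi_\pm(\zeta).
$$

**Lemma 6.** *For a sufficiently small fixed $\beta>0$ and all large $L$, we have $d(\nu_+,\nu_-)\ge c/L^2$.*

*Proof.* Put

$$
K_\pm(\zeta)=K(\zeta)+\frac\beta L\Big[\frac{b(\zeta)^2}{t\eta_*\delta}\,g_{\pi_\pm}(\zeta)-b(\zeta)\Big].
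$$

Equation (5) with $\mu=\delta_0$ shows that

$$
g_{\nu_\pm}(K_\pm(\zeta))=1/b(\zeta)\qquad\text{whenever }\zeta,\ K_\pm(\zeta)\in\mathbb C^+.\tag{14}
$$

For $\zeta=\cos\theta$, logarithmic differentiation of $T_L\mp1$ gives

$$
g_{\pi_+}=-\frac{\cot(L\theta/2)}{\sin\theta},\qquad g_{\pi_-}=\frac{\tan(L\theta/2)}{\sin\theta},\qquad g_{\pi_-}-g_{\pi_+}=\frac2{\sin\theta\,\sin L\theta}.
$$

For $\xi\in[-\frac14,\frac14]$, let $\mathcal D_\xi$ be the closed disc with center $\zeta_0=\xi+i/(LK'(\xi))$ and radius $1/(2LK'(\xi))$. On these discs, $|\sin\theta|\asymp1$ and $|\operatorname{Im}\theta|\asymp1/L$. Hence, with constants independent of $\xi$, $L$ and $\beta\le1$,

$$
|K_\pm-K|\le C\beta/L,\qquad |K'_\pm|\le C,\qquad |K_+-K_-|\ge c\beta/L.\tag{15}
$$

Let $z=K(\xi)+i/L$. On $\mathcal D_\xi$,

$$
K(\zeta)-z=K'(\xi)(\zeta-\zeta_0)+O(L^{-2}),
$$

and the linear term has modulus $1/(2L)$ on the boundary. For small $\beta$, Rouché's theorem gives $\zeta_\pm\in\mathcal D_\xi$ with $K_\pm(\zeta_\pm)=z$. By (15),

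$$
c\beta/L\le|K_+(\zeta_+)-K_-(\zeta_+)|=|K_-(\zeta_-)-K_-(\zeta_+)|\le C|\zeta_+-\zeta_-| .
$$

Equation (14) now gives $|g_{\nu_+}(x+i/L)-g_{\nu_-}(x+i/L)|\ge c/L$ for all $x$ in the fixed interval $K([-\frac14,\frac14])$. The second inequality in (6), with $v=1/L$, finishes the proof. ∎

Take $L=\lceil2\log_2N\rceil$ and $k=\lfloor\beta N/L\rfloor$ in (12). By Lemma 5, the laws at time $t$ are within $1/10+o(1)$ in total variation.

Apply Lemma 2 to $A_\pm+sB$, with zero deterministic part. The auxiliary terms change $\Pi$ by only $O(N^{-1/4})$, so

$$
\mathbb E\,d(\mu_{A_\pm+sB},\nu_\pm)\le CN^{-c}.
$$

Let $\mathcal S_\pm$ consist of the vectors whose empirical law is within $\frac14d(\nu_+,\nu_-)$ of $\nu_\pm$. Lemma 6 and the two-point argument give $\mathcal E_1\ge c/\log^2N$.

**The largest error.** We now use a single spike $A_\pm=b(\zeta)xx^\top$, with $\zeta\sim\pi_\pm$. We need laws $\pi_\pm$, independent of $N$, with disjoint compact supports in $[-1,1]$, for which the distance at time $t$ is at most $1/4$.

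If $\psi|_I$ is a single atom, take the Chebyshev laws with $L=5$. Lemma 5, with $J=k=1$, bounds the distance by $1/10+3/32+o(1)$.

Otherwise, choose disjoint closed intervals $I_\pm\subset I$ of positive mass, and let $b(\zeta)/t$ have law $\psi(\,\cdot\mid I_\pm)$. After a uniform random permutation, the $m+1$ weights of $A_\pm/t+B$ have density

$$
\frac1{m+1}\sum_{j=1}^{m+1}\frac{\mathbf 1_{I_\pm}(\eta_j)}{\psi(I_\pm)}
$$

relative to $\psi^{\otimes(m+1)}$. Both densities tend to one in $L^1$, so the distance is $o(1)$.

It remains to locate the outlier at time $s$. Let $\mathcal U$ be the image under $K$ of a compact interval slightly larger than $[-1,1]$. By (5), $g_{\nu_s}(K(\zeta))=1/b(\zeta)$ for $\zeta$ just above that interval. So $g_{\nu_s}$ extends analytically across $\mathcal U$ with real values, and $\mathcal U$ is disjoint from $\operatorname{supp}\nu_s$.

We use strong asymptotic freeness [19, Sec. 4.2]. For a self-adjoint polynomial in a GOE matrix and a strongly convergent deterministic family, it implies that the spectrum almost surely lies eventually in any given neighbourhood of the support of the limiting law.

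To apply this, let $Z$ be a GOE matrix of size $N+m$, scaled to off-diagonal variance $1/N$, whose first $N$ rows are $(W,x_1,\dots,x_m)$. Let $P$ project on the first $N$ coordinates, and let $\Lambda=0\oplus\operatorname{diag}(\eta_j)$. The pair $(P,\Lambda)$ is independent of $Z$ and converges strongly almost surely. Moreover,

$$
sP(\sigma Z+Z\Lambda Z)P+r(\mathbf 1-P)=sB\oplus r\mathbf 1 .
$$

Choosing $r\notin\mathcal U$, we conclude that $sB$ has no eigenvalue in a fixed neighbourhood of $\mathcal U$, with probability $1-o(1)$.

On this event, the eigenvalues of $A_\pm+sB$ in $\mathcal U$ are the solutions of

$$
x^\top(\lambda-sB)^{-1}x=1/b(\zeta).
$$

The left side is strictly decreasing on $\mathcal U$. Given $B$, its mean is $\operatorname{tr}(\lambda-sB)^{-1}$ and its variance is $O(1/N)$. It therefore converges in probability to $g_{\nu_s}(\lambda)$, uniformly on $\mathcal U$ by monotonicity. So, with probability $1-o(1)$, there is exactly one eigenvalue in $\mathcal U$, located at $K(\zeta)+o(1)$.

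Choose disjoint compact neighbourhoods of $K(\operatorname{supp}\pi_\pm)$ in the interior of $\mathcal U$. Let $\mathcal S_\pm$ consist of the vectors with exactly one coordinate in $\mathcal U$, that coordinate lying in the corresponding neighbourhood. These sets are a fixed positive distance apart in the maximum norm. The two-point argument gives $\mathcal E_\infty\ge c$, which completes the proof of (c). ∎
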